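# An ergodic proof of strong convergence for generalized equilibrium and constrained convex minimization problems

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Yazdi proved the strong convergence of a viscosity scheme for finding a common solution of a generalized equilibrium problem and a constrained convex minimization problem in a Hilbert space. In this paper, we give a short proof of that theorem. We show that a weighted mean of the iterates has all its weak cluster points in the solution set, and that this forces the iterates themselves to converge in norm. Neither asymptotic regularity nor the demiclosedness principle is used. The hypotheses on the data and on the viscosity weights are Yazdi's, but the two step size sequences need only converge within their admissible ranges, and may have unbounded variation.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. A mapping $T$ is nonexpansive if $\|Tx-Ty\|\le\|x-y\|$ on its domain, and $F(T)$ stands for its set of fixed points. A mapping $f$ is a contraction with constant $k\in(0,1)$ if $\|f(x)-f(y)\|\le k\|x-y\|$. A mapping $A$ is $\alpha$-inverse strongly monotone ($\alpha$-ism), where $\alpha>0$, if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$.

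Given a bifunction $\phi:C\times C\to\mathbb R$ and an $\alpha$-ism mapping $A$, the generalized equilibrium problem asks for a point of
$$EP=\{x\in C:\ \phi(x,y)+\langle Ax,y-x\rangle\ge0\ \text{ for all }y\in C\}.$$
Given a convex function $g:C\to\mathbb R$ with $L$-Lipschitzian gradient, the constrained convex minimization problem asks for a point of the set $U$ of minimizers of $g$ on $C$. Methods for solving both problems at once are often of the form
$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)S_nx_n,\tag{1.1}$$
with nonexpansive mappings $S_n$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

In 1992, Wittmann [16] proved the strong convergence of (1.1) for constant $f$ and a single mapping with a fixed point, assuming $\sum|\alpha_{n+1}-\alpha_n|<\infty$. Xu [18] treated contractions $f$, and Suzuki [13] showed how to reduce that case to constant $f$. In 2007, Aoyama et al. [2] allowed the mappings to vary, provided $\sum_n\sup_{x\in K}\|S_{n+1}x-S_nx\|<\infty$ for every bounded set $K$.

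In 2012, Tian and Liu [14] studied the case $A=0$ of the following scheme, which Yazdi [19] introduced in 2020:
$$\begin{cases}\phi(u_n,y)+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle+\langle Ax_n,y-u_n\rangle\ge0\quad\text{for all }y\in C,\\ x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T_nu_n.\end{cases}\tag{1.2}$$
Here $u_n\in C$, and $T_n$ is defined by $P_C(I-\lambda_n\nabla g)=s_nI+(1-s_n)T_n$ with $s_n=\frac{2-\lambda_nL}{4}$. Yazdi [19, Theorem 3.3] proved strong convergence to a point of $U\cap EP$ when this set is nonempty, $\phi$ satisfies (A₁)–(A₄) below, $\{\lambda_n\}\subset(0,2/L)$, and
$$\{r_n\}\subset[a,b]\subset(0,2\alpha),\qquad \sum|r_{n+1}-r_n|<\infty,\qquad s_n\to0,\qquad\sum|s_{n+1}-s_n|<\infty.\tag{1.3}$$
Besides $\alpha_n\to0$ and $\sum\alpha_n=\infty$, the weights $\alpha_n\in[0,1]$ must satisfy one of the following:

- (H₁) $\sum|\alpha_{n+1}-\alpha_n|<\infty$;
- (H₂) $\alpha_n>0$ and $\alpha_n/\alpha_{n+1}\to1$;
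- (H₃) $|\alpha_{n+1}-\alpha_n|<o(\alpha_{n+1})+\sigma_n$ with $\sum\sigma_n<\infty$.

The proof in [19] compares consecutive mappings uniformly along the orbit to obtain the asymptotic regularity $\|x_{n+1}-x_n\|\to0$. It then shows that the residuals tend to zero and identifies the weak cluster points of $\{x_n\}$. The shortest earlier route we know is to combine [2] and [13], but the same steps then occur in the proof of [2]. The theory of strongly nonexpansive sequences [1] avoids the first step. It does not cover (1.2), because $T_n$ may tend to $-I$.

In this paper, we avoid these steps by studying the means
$$z_{n+1}=(1-\gamma_n)z_n+\gamma_nx_{n+1},\qquad\gamma_n=(1-k)\alpha_n.$$
One scalar recursion shows that their weak cluster points are solutions. A second gives
$$(1-k)\|x_n-q\|^2\le2\langle f(q)-q,z_n-q\rangle+o(1),\qquad q=P_{U\cap EP}f(q),$$
and strong convergence follows. Consecutive mappings are never compared, so pointwise convergence of $\{S_n\}$ is enough.

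Our identification of the cluster points is the device of Baillon's nonlinear ergodic theorem [3], which Brézis and Browder [6] extended to weighted means. Averages also occur in work on (1.1). Shimizu and Takahashi [11] put Cesàro means into the algorithm, and Shioji and Takahashi [12] used Banach limits together with asymptotic regularity. What we have not found elsewhere is the use of $\{z_n\}$ in place of asymptotic regularity, with the algorithm left unchanged.

## 2. Preliminaries

We write $P_K$ for the metric projection onto a nonempty closed convex set $K$. It is nonexpansive, and $q=P_Kx$ exactly when $q\in K$ and $\langle x-q,p-q\rangle\le0$ for all $p\in K$. Throughout, $D$ is a closed convex set with $C\subset D\subset H$. The reader may take $D=C$, which is the setting of [19].

The standard conditions on a bifunction $\psi:C\times C\to\mathbb R$ are, for all $x,y,z\in C$:

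- (A₁) $\psi(x,x)=0$;
- (A₂) $\psi(x,y)+\psi(y,x)\le0$;
- (A₃) $\limsup_{t\downarrow0}\psi(tz+(1-t)x,y)\le\psi(x,y)$;
- (A₄) $\psi(x,\cdot)$ is convex and lower semicontinuous.

We quote two results. The first makes (1.2) meaningful, and the second is the Baillon–Haddad theorem.

**Lemma 2.1** ([5, 8]). *Let $\psi$ satisfy (A₁)–(A₄), $t>0$ and $x\in H$. There is exactly one $u\in C$, denoted by $Q_t^\psi x$, such that $\psi(u,y)+\frac1t\langle y-u,u-x\rangle\ge0$ for all $y\in C$.*

In particular, $Q_t^0=P_C$.

**Lemma 2.2** ([4, 10]; see [15, Theorem 2.5]). *Let $L>0$. If a convex Gâteaux differentiable function on an open convex subset of a Hilbert space has an $L$-Lipschitzian gradient, then this gradient is $\frac1L$-ism.*

The mappings $A$ and $\nabla g$ will be treated together through the following property of a mapping $B:D\to H$ and a constant $\ell>0$:
$$\langle Bx-By,u-w\rangle\ge-\frac\ell4\|(x-y)-(u-w)\|^2\quad\text{for all }x,y\in D,\ u,w\in C.\tag{2.1}$$

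**Lemma 2.3.** (I) *An $\alpha$-ism mapping satisfies (2.1) with $\ell=1/\alpha$.*

(II) *If $g:C\to\mathbb R$ is convex and $\nabla g$ is $L$-Lipschitzian on $C$, $L>0$, then $\nabla g$ satisfies (2.1) with $D=C$ and $\ell=L$.*

**Proof.** (I) With $e=Bx-By$ and $m=(x-y)-(u-w)$, we have
$$\langle e,u-w\rangle=\langle e,x-y\rangle-\langle e,m\rangle\ge\alpha\|e\|^2-\|e\|\|m\|\ge-\frac{\|m\|^2}{4\alpha}.$$

(II) Since $C$ may have empty interior, let $K$ be the convex hull of $x,y,u,w$, and let $E=\operatorname{span}(K-K)$. On the relative interior of $K$, the function $g$ has the $L$-Lipschitzian gradient $P_E\nabla g$. By Lemma 2.2, $P_E\nabla g$ is $\frac1L$-ism there, and hence on $K$ by continuity. Apply the computation in (I) to $P_E\nabla g$ and note that $u-w\in E$. $\square$

The last lemma is a well-known recursion lemma (cf. [2, 17]), stated for sequences of either sign.

**Lemma 2.4.** *Let $\{\gamma_n\}\subset[0,1]$, $\sum\gamma_n=\infty$, $\eta_n\to0$, and let $\sum\mu_n$ converge. If real numbers $a_n$ satisfy $a_{n+1}\le(1-\gamma_n)a_n+\gamma_n\eta_n+\mu_n$, then $\limsup a_n\le0$.*

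**Proof.** Fix $\varepsilon>0$, and put $t_n=\sum_{j\ge n}\mu_j$ and $c_n=a_n+t_n-\varepsilon$. For all large $n$,
$$c_{n+1}\le(1-\gamma_n)c_n+\gamma_n(\eta_n+t_n-\varepsilon)\le(1-\gamma_n)c_n.$$
Since $\sum\gamma_n=\infty$, this gives $\limsup c_n\le0$, that is, $\limsup a_n\le\varepsilon$. $\square$

## 3. Main result

In this section, $\phi$ satisfies (A₁)–(A₄), $A:D\to H$ is $\alpha$-ism, and $g:C\to\mathbb R$ is convex with an $L$-Lipschitzian gradient, $L>0$. We assume that $\Omega:=U\cap EP$ is nonempty. For $0<r<2\alpha$ and $0<\lambda\le2/L$, define $R_r:D\to C$ and $V_\lambda:C\to H$ by
$$R_r=Q_r^\phi(I-rA),\qquad V_\lambda=I-\frac4{2+\lambda L}\bigl(I-P_C(I-\lambda\nabla g)\bigr).$$
In (1.2) we then have $u_n=R_{r_n}x_n$ and $T_n=V_{\lambda_n}$.

We first prove two lemmas about these mappings. Their content is standard; compare [9] for the constant in Lemma 3.1(II) and [7] for fixed points of compositions. Here everything is derived from the single inequality (3.2).

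**Lemma 3.1.** *Let $\psi$ satisfy (A₁)–(A₄), let $B$ satisfy (2.1), and put $J_t=Q_t^\psi(I-tB)$. For $t,\tau,\rho>0$ and $x,y\in D$, the following hold:*

(I) $F(J_t)=\{p\in C:\psi(p,z)+\langle Bp,z-p\rangle\ge0\text{ for all }z\in C\}$;

(II) *the mapping $W=I-\rho(I-J_t)$ satisfies*
$$\|Wx-Wy\|^2\le\|x-y\|^2-\rho\Bigl(2-\frac{t\ell}2-\rho\Bigr)\|(x-J_tx)-(y-J_ty)\|^2;$$

(III) $\|J_tx-J_\tau x\|\le|1-t/\tau|\,\|x-J_\tau x\|$.

**Proof.** The point $u=J_tx$ is characterized by $u\in C$ and
$$\psi(u,z)+\Bigl\langle Bx+\frac{u-x}t,z-u\Bigr\rangle\ge0\quad\text{for all }z\in C.\tag{3.1}$$
This gives (I). Let $w=J_\tau y$. Take $z=w$ in (3.1) and $z=u$ in the corresponding inequality for $w$. Adding the two and using (A₂), we obtain
$$\Bigl\langle\frac{x-u}t-\frac{y-w}\tau,u-w\Bigr\rangle\ge\langle Bx-By,u-w\rangle.\tag{3.2}$$

Let $\tau=t$ and $m=(x-y)-(u-w)$. By (3.2) and (2.1), $\langle m,u-w\rangle\ge-\frac{t\ell}4\|m\|^2$, so $\langle m,x-y\rangle\ge(1-\frac{t\ell}4)\|m\|^2$. Expanding the squared norm of $Wx-Wy=(x-y)-\rho m$ gives (II).

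Let instead $y=x$. Then (3.2) becomes $\|u-w\|^2\le(1-t/\tau)\langle x-w,u-w\rangle$, which gives (III). $\square$

**Lemma 3.2.** *Let $r_n\to r$ and $\lambda_n\to\lambda$, where $r_n,r\in(0,2\alpha)$ and $\lambda_n,\lambda\in(0,2/L]$. Then $S_n=V_{\lambda_n}R_{r_n}$ and $S=V_\lambda R_r$ are nonexpansive, $F(S_n)=F(S)=\Omega$, and $S_ny\to Sy$ for every $y\in D$.*

**Proof.** Apply Lemma 3.1 with $(\psi,B,\ell)=(\phi,A,1/\alpha)$ and $\rho=1$. It shows that $R_r$ is nonexpansive and $F(R_r)=EP$.

Apply it again with $(\psi,B,\ell)=(0,\nabla g,L)$ on $C$ and $\rho=4/(2+\lambda L)$. Since $(2+\lambda L)(4-\lambda L)=8+\lambda L(2-\lambda L)\ge8$, we have $\rho\le2-\lambda L/2$. Hence $V_\lambda$ is nonexpansive, and $F(V_\lambda)=U$ by (I) and the first-order optimality condition.

Thus $S$ is nonexpansive and $\Omega\subset F(S)$. If $Sx=x$ and $p\in\Omega$, then (II) gives
$$\|x-p\|^2\le\|R_rx-p\|^2\le\|x-p\|^2-\Bigl(1-\frac r{2\alpha}\Bigr)\|x-R_rx\|^2.$$
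So $R_rx=x$, and then $V_\lambda x=x$. Therefore $F(S)=\Omega$. The same reasoning applies to each $S_n$. Finally, by (III),
$$\|S_ny-Sy\|\le\|R_{r_n}y-R_ry\|+\|V_{\lambda_n}R_ry-V_\lambda R_ry\|\to0.\qquad\square$$

**Theorem 3.3.** *Under the assumptions of this section, let $f:D\to H$ be a contraction with constant $k$. Suppose that*

- (C₁) *$\{\alpha_n\}\subset[0,1]$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$;*
- (C₂) *$|\alpha_{n+1}-\alpha_n|\le\varepsilon_n\alpha_{n+1}+\sigma_n$, where $\varepsilon_n\to0$ and $\sum\sigma_n$ converges;*
- (C₃) *$r_n\to r$ and $\lambda_n\to\lambda$, where $r_n,r\in(0,2\alpha)$ and $\lambda_n,\lambda\in(0,2/L]$.*

*Let $\{x_n\}\subset D$ and $\{u_n\}\subset C$ satisfy (1.2). Then both sequences converge strongly to the unique point $q$ with $q=P_\Omega f(q)$. This point satisfies*
$$\langle(I-f)q,q-p\rangle\le0\quad\text{for all }p\in\Omega.\tag{3.3}$$

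**Proof.** With the mappings of Lemma 3.2, the sequence $\{x_n\}$ satisfies (1.1). For $y\in D$, put
$$h_y(x)=\|x-Sy\|^2-\|x-y\|^2.$$
This is a continuous affine function of $x\in H$, and
$$\Omega=\{x\in D:\ h_y(x)\le0\text{ for all }y\in D\}.\tag{3.4}$$
Indeed, fixed points of $S$ satisfy these inequalities by nonexpansiveness, and conversely $h_x(x)\le0$ means $Sx=x$.

By (3.4), $\Omega$ is closed and convex. So the contraction $P_\Omega f$ of $\Omega$ has a unique fixed point $q$, and $q$ satisfies (3.3). Set
$$v=f(q)-q,\qquad\gamma_n=(1-k)\alpha_n,\qquad z_1=x_1,\qquad z_{n+1}=(1-\gamma_n)z_n+\gamma_nx_{n+1}.$$

**Step 1.** We claim that $\{x_n\}$ and $\{z_n\}$ are bounded. Since $S_nq=q$,
$$\|x_{n+1}-q-\alpha_nv\|=\|\alpha_n(f(x_n)-f(q))+(1-\alpha_n)(S_nx_n-q)\|\le(1-\gamma_n)\|x_n-q\|.\tag{3.5}$$
By induction, $\|x_n-q\|\le\max\{\|x_1-q\|,\|v\|/(1-k)\}$. Each $z_n$ is a convex combination of $x_1,\dots,x_n$, so $\{z_n\}$ is a bounded sequence in $D$.

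**Step 2.** We claim that every weak cluster point of $\{z_n\}$ lies in $\Omega$. Fix $y\in D$, and put $d_n=\|x_n-y\|^2$ and $M=\sup_nd_n$. We have
$$\|x_{n+1}-Sy\|\le\alpha_n\|f(x_n)-S_nx_n\|+\|x_n-y\|+\|S_ny-Sy\|.$$
The first and last terms on the right tend to zero. Squaring, we find $\delta_n\to0$ such that
$$h_y(x_{n+1})+d_{n+1}=\|x_{n+1}-Sy\|^2\le d_n+\delta_n.$$
For $n\ge2$, let $a_n=h_y(z_n)+\gamma_{n-1}d_n$. Since $h_y$ is affine,
$$\begin{aligned}a_{n+1}&=(1-\gamma_n)h_y(z_n)+\gamma_n\bigl(h_y(x_{n+1})+d_{n+1}\bigr)\\&\le(1-\gamma_n)h_y(z_n)+\gamma_n(d_n+\delta_n)\\&=(1-\gamma_n)a_n+\gamma_n(\gamma_{n-1}d_n+\delta_n)+(\gamma_n-\gamma_{n-1})d_n.\end{aligned}$$
By (C₂), the last term is at most $M\varepsilon_{n-1}\gamma_n+M(1-k)\sigma_{n-1}$. Hence Lemma 2.4 gives
$$\limsup h_y(z_n)\le\limsup a_n\le0.$$
The set $D$ is weakly closed and $h_y$ is weakly continuous. So each weak cluster point $z$ of $\{z_n\}$ lies in $D$ and satisfies $h_y(z)\le0$ for all $y\in D$. By (3.4), $z\in\Omega$.

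**Step 3.** We claim that $x_n\to q$ and $u_n\to q$. Squaring (3.5) and dropping the term $\alpha_n^2\|v\|^2$, we get
$$\|x_{n+1}-q\|^2-2\alpha_n\langle v,x_{n+1}-q\rangle\le(1-\gamma_n)\|x_n-q\|^2.$$
Let $b_n=(1-k)\|x_n-q\|^2-2\langle v,z_n-q\rangle$. By the definition of $z_{n+1}$,
$$\begin{aligned}b_{n+1}&=(1-k)\bigl(\|x_{n+1}-q\|^2-2\alpha_n\langle v,x_{n+1}-q\rangle\bigr)-2(1-\gamma_n)\langle v,z_n-q\rangle\\&\le(1-\gamma_n)b_n.\end{aligned}$$
Thus $\limsup b_n\le0$. Choose a weakly convergent subsequence of $\{z_n\}$ along which $\langle v,z_n-q\rangle$ tends to its upper limit, and call its weak limit $z$. By Step 2 and (3.3),
$$(1-k)\limsup\|x_n-q\|^2\le2\limsup\langle v,z_n-q\rangle=2\langle v,z-q\rangle\le0.$$
Finally, $\|u_n-q\|=\|R_{r_n}x_n-R_{r_n}q\|\le\|x_n-q\|\to0$. $\square$

**Remark 3.4.** Theorem 3.3 with $D=C$ contains [19, Theorem 3.3]. Condition (H₁) gives (C₂) with $\varepsilon_n=0$, condition (H₂) gives it with $\varepsilon_n=|1-\alpha_n/\alpha_{n+1}|$ and $\sigma_n=0$, and (H₃) gives it directly. In (1.3), the sequence $\{r_n\}$ converges to a point of $[a,b]$, while $s_n\to0$ forces $L>0$ and $\lambda_n\to2/L$. So (C₃) holds. The condition $\sum|s_{n+1}-s_n|<\infty$ is not needed.

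**Remark 3.5.** The requirement $\{x_n\}\subset D$ says only that $f(x_n)$ and $Ax_n$ are defined. It is implicit in [19], where $D=C$. We state it because $T_n$ need not map $C$ into itself. For example, if $C=[0,\infty)$, $g(x)=x$, $L=1$ and $\lambda_n<2$, then $T_nx<0$ for $0<x\le\lambda_n$. The requirement holds automatically when $D=H$.

## 4. Numerical test

The following example satisfies (C₁)–(C₃) but violates both summability conditions in (1.3).

**Example 4.1.** Let $C=D=H=\mathbb R^2$. For $x=(\xi,\eta)$ and $y=(\xi',\eta')$, define
$$\phi(x,y)=\eta'^2-\eta^2,\qquad Ax=(0,\eta),\qquad g(x)=\tfrac12\xi^2,\qquad f(x)=(1,1).$$
Then (A₁)–(A₄) hold, $\alpha=L=1$, $EP=\mathbb R\times\{0\}$ and $U=\{0\}\times\mathbb R$. Hence $\Omega=\{0\}$. Take $x_1=(1,1)$ and
$$\alpha_n=\frac1{n+1},\qquad r_n=\frac32+\frac{(-1)^n}{4n},\qquad\lambda_n=2-\frac{2+(-1)^n}{2n}.$$
Both $\{r_n\}$ and $\{\lambda_n\}$ converge and have unbounded variation. Since $Q_r^\phi x=(\xi,\eta/(1+2r))$, we obtain
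$$S_nx=(\theta_n\xi,\theta_n'\eta),\qquad\theta_n=\frac{2-3\lambda_n}{2+\lambda_n},\qquad\theta_n'=\frac{1-r_n}{1+2r_n},$$
with $\theta_n,\theta_n'\in(-1,0)$ and $\theta_n\to-1$. For $x_n=(\xi_n,\eta_n)$, the scheme reads
$$(n+1)\xi_{n+1}=1+\theta_n\,n\xi_n,\qquad(n+1)\eta_{n+1}=1+\theta_n'\,n\eta_n.$$
By induction, $n\xi_n$ and $n\eta_n$ lie in $[0,1]$. Therefore $\|x_n\|\le\sqrt2/n$, in agreement with Theorem 3.3.
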